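# A Short Proof That the Flow Complex Sketches the Support of a Probability Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We want to recover the homotopy type of the support of a probability measure from independent samples. Giesen, Kühne and Laue showed that the α-flow complex of the samples does this with probability tending to one, provided that the support is compact and α is positive and smaller than its reach. Their proof combines a theorem on flow complexes with a reconstruction theorem for unions of balls. Here we give a short direct proof that needs neither. We approximate the gradient flow by an invertible flow, run that flow backwards, and obtain a homotopy inverse of the nearest point projection. The proof covers the whole range of α and does not assume general position.

## 1 Introduction

Our aim is a simple proof of the main theorem of Giesen, Kühne and Laue [10, Theorem 4], which describes the support of a probability measure by a complex built from samples.

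**Support.** Let $\mu$ be a Borel probability measure on $\mathbb{R}^d$, and write $B(x,r)$ for the closed ball with center $x$ and radius $r$. The support $\operatorname{supp}(\mu)$ consists of the points $x$ with $\mu(B(x,r))>0$ for every $r>0$. Its complement is covered by countably many balls of measure zero, so samples lie in the support almost surely.

The distance function to a finite sample has a gradient flow. The points that flow into critical points of value at most $\alpha$ form the $\alpha$-flow complex. The theorem says that for large samples this complex very likely has the homotopy type of a thin offset of the support.

It is natural to try to push the support onto the complex by running the flow backwards. There are two obstacles. Flow lines merge, so the flow has no inverse, and a backward flow would in general only approach the complex. We overcome the first obstacle by approximating the flow with an invertible one. We overcome the second by observing that the complex is a finite union of compact convex sets, and hence a retract of a neighborhood. It is then enough to get close to the complex, and for that the approximate flow suffices.

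**Related work.** The proof in [10] rests on two substantial results. The first is that the $\alpha$-flow complex is homotopy equivalent to the $\alpha$-shape, and so, by the nerve theorem, to the union of the balls of radius $\alpha$ around the samples. This is due to Dey, Giesen and John [6]; see Buchin et al. [3] for a treatment in all dimensions. The second is the reconstruction theorem of Chazal, Cohen-Steiner and Lieutier [4]. It can be replaced by the shorter argument of Attali et al. [1], which extends that of Niyogi, Smale and Weinberger [16] to sets of positive reach. This gives the simplest earlier proof that we know of, and it still needs the first result. For submanifolds, Sadri [17] proved a deterministic form of the theorem.

Our ingredients have precedents, although we prove what we use. Polygonal flow lines and the recursive structure of stable manifolds appear in [9, 3]. Continuity of the flow and monotonicity of the enclosing radius along it are due to Lieutier [15]. Regularizing the gradient of a distance function goes back to Grove and Shiohama [11], and approximate inverse flows are used by Commaret [5]. The estimate in Lemma 2 is the usual stability estimate for monotone operators [2]. The location of the critical points was studied in [7] and, by a compactness argument that Lemma 6 shortens, in [10, Theorem 5]. Flowing into small neighborhoods of an invariant set is the basic idea in the shape theory of attractors [12, 14]. Our contribution is to combine these ideas into a proof that avoids both results above.

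## 2 Distance Function

Throughout, $K\subset\mathbb{R}^d$ is nonempty and compact.

**Distance function and offsets.** We write
$$d_K(x)=\min_{p\in K}\|x-p\|,\qquad N_K(x)=\{p\in K : \|x-p\|=d_K(x)\},$$
and $K_\alpha=\{x : d_K(x)\le\alpha\}$.

**Medial axis and reach.** The medial axis $\operatorname{ma}(K)$ is the set of points with more than one nearest neighbor in $K$. These are the points outside $K$ at which the gradient used in [10] has norm less than one. The reach $\rho\in[0,\infty]$ is the distance between $K$ and $\operatorname{ma}(K)$.

**Projection.** A point $x$ with $d_K(x)<\rho$ has a unique nearest neighbor $\pi(x)\in K$, see [8]. The map $\pi$ is continuous: if $x_j\to x$, then every accumulation point of $\pi(x_j)$ in the compact set $K$ is a nearest neighbor of $x$. For $0<\eta<\rho$ and $x\in K_\eta$, the segment from $x$ to $\pi(x)$ lies in $B(\pi(x),\eta)\subseteq K_\eta$. Hence $K_\eta$ deformation retracts onto $K$ along these segments.

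**Samples.** An $\varepsilon$-sample of $K$ is a finite set $X\subseteq K$ with $K\subseteq X_\varepsilon$. It satisfies
$$d_K\le d_X\le d_K+\varepsilon. \tag{1}$$

We quote one topological fact, see [13, Theorem A.7].

**Theorem 1. [Borsuk]** *Every compact, locally contractible subset of $\mathbb{R}^d$ is a retract of some open neighborhood.* □

This applies to any finite union of compact convex sets, since its intersection with a sufficiently small ball around one of its points is star-shaped about that point.

## 3 Flow Complex

In this section $X\subset\mathbb{R}^d$ is any nonempty finite set.

**Critical points.** Let $c(x)$ be the center of the smallest ball that encloses $N_X(x)$. Recall that the center of a smallest enclosing ball is a convex combination of the enclosed points on its boundary. In particular, $c(x)\in\operatorname{conv}N_X(x)$. The point $x$ is critical if $c(x)=x$.

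**Flow lines.** A flow line is a continuous curve $x(t)$, $t\ge0$, whose right derivative is $x(t)-c(x(t))$. In [10] this velocity is divided by $d_X$. That factor is continuous and positive outside $X$, and the points of $X$ are at rest in both conventions, so the two differ only by a change of time.

**α-flow complex.** The stable manifold $S(y)$ of a critical point $y$ is the set of starting points of flow lines that converge to $y$. The $\alpha$-flow complex is
$$F_\alpha=\bigcup\,\{S(y) : y \text{ critical},\ d_X(y)\le\alpha\}.$$
In [10] the complex is stored as the Hasse diagram of its cells $S(y)$. Its homotopy type means that of the union of these cells, as in the result of [6] from which the proof in [10] starts.

We first show that one invertible flow follows all flow lines closely.

**Lemma 2.** *For all $T,\gamma>0$ there are maps $\psi_t:\mathbb{R}^d\to\mathbb{R}^d$, $t\in\mathbb{R}$, jointly continuous in time and space, with $\psi_0=\mathrm{id}$ and $\psi_s\circ\psi_t=\psi_{s+t}$, such that every flow line satisfies*
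$$\|x(t)-\psi_t(x(0))\|\le\gamma\qquad\text{for } 0\le t\le T.$$

*Proof.* Let $\delta=\gamma^2e^{-2T}$. We replace $c(y)$ by an average of the almost nearest neighbors of $y$,
$$m(y)=\frac{\sum_{q\in X}w_q(y)\,q}{\sum_{q\in X}w_q(y)},\qquad w_q(y)=\max\{0,\ \delta+d_X(y)^2-\|y-q\|^2\}.$$
The denominator is at least $\delta$, so $m$ is locally Lipschitz. It is also bounded. Hence the equation $y'=y-m(y)$ has a flow $\psi$ that is defined for all real times.

If $p\in N_X(x)$ and $w_q(y)>0$, then
$$\|x-p\|^2\le\|x-q\|^2\quad\text{and}\quad\|y-q\|^2\le\|y-p\|^2+\delta.$$
Adding these gives $2\langle x-y,q-p\rangle\le\delta$. Taking convex combinations over $p$ and $q$ gives
$$2\langle x-y,\ m(y)-c(x)\rangle\le\delta.$$
So the right derivative of $u(t)=\|x(t)-\psi_t(x(0))\|^2$ is at most $2u+\delta$, and the continuous function $e^{-2t}(u+\delta/2)$ does not increase. Since $u(0)=0$, we get $u(t)\le\delta e^{2t}\le\gamma^2$ for $t\le T$. □

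As $T$ and $\gamma$ are arbitrary, at most one flow line starts at any point. Next we construct it.

**Lemma 3.** *A flow line starts at every point. The function $d_X$ does not decrease along it, and it either stops at a critical point or tends to infinity. There are finitely many critical points, and every stable manifold is a finite union of convex sets.*

*Proof.* A critical point stays at rest, so let $x$ be noncritical. Let $B(c,r)$ be the smallest ball enclosing $N_X(x)$, and let $\tau=\{p\in N_X(x):\|p-c\|=r\}$. Write $c$ as a convex combination $\sum_{p\in\tau}\lambda_pp$. Then
$$\sum_{p\in\tau}\lambda_p\|z-p\|^2=\|z-c\|^2+r^2\qquad\text{for all } z. \tag{2}$$
Hence every ball other than $B(c,r)$ that contains $\tau$ has radius larger than $r$.

Follow the ray $z_s=x+s(x-c)$, $s\ge0$. For $p\in\tau$ and $q\in X$ the function $\|z-q\|^2-\|z-p\|^2$ is affine in $z$, so its value at $z_s$ is
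$$f_q(s)=(1+s)\big[\|x-q\|^2-d_X(x)^2\big]+s\big[r^2-\|c-q\|^2\big].$$
For $q\in B(c,r)$ both brackets are nonnegative, and both vanish exactly when $q\in\tau$. For $q\notin B(c,r)$ we have $f_q(0)>0$. Let $s^*$ be the smallest positive zero of any $f_q$ with $q\notin B(c,r)$, or $\infty$ if there is none.

For $0<s<s^*$ we have $N_X(z_s)=\tau$, and thus $c(z_s)=c$. So $t\mapsto c+e^t(x-c)$ solves the flow equation on this part of the ray, and $d_X$ increases along it by (2). If $s^*=\infty$, the curve tends to infinity. Otherwise it reaches $x^+=z_{s^*}$, whose nearest neighbors include $\tau$ and a point outside $B(c,r)$. Their smallest enclosing ball therefore has radius larger than $r$.

Now repeat the construction from $x^+$. Because the radii increase, the neighbor sets of $x,x^+,x^{++},\dots$ are distinct subsets of $X$. So the process ends, at a critical point or with an infinite ray. This proves the claims about flow lines.

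Call this sequence of neighbor sets the *itinerary* of $x$. There are finitely many itineraries. Let $P(\sigma_0,\dots,\sigma_k)$ be the set of points that have itinerary $(\sigma_0,\dots,\sigma_k)$ and stop at a critical point, and suppose that it is nonempty. The critical point must be the center of the smallest ball enclosing $\sigma_k$. Hence there are finitely many critical points, and every stable manifold is a finite union of sets $P$.

We show by induction that these sets are convex. The set $P(\sigma_0)$ is a point. For $k\ge1$, note that $\sigma_0$ determines $c$ and $\tau$, and that $\sigma_1\supsetneq\tau$. Moreover, $x^+$ is the only point $z_s$ with $s>0$ and $N_X(z_s)\supsetneq\tau$, since some $f_q$ is negative beyond $s^*$. Therefore
$$P(\sigma_0,\dots,\sigma_k)=\{x:N_X(x)=\sigma_0\}\ \cap\ \{c+\lambda(z-c): z\in P(\sigma_1,\dots,\sigma_k),\ 0<\lambda<1\}.$$
The first set is given by linear equations and strict linear inequalities. The second is convex because $P(\sigma_1,\dots,\sigma_k)$ is. □

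Let $\phi_t(x)$ be the position at time $t\ge0$ of the flow line that starts at $x$. By Lemma 2, $\phi_t$ is a uniform limit of continuous maps, and hence continuous.

**Corollary 4.** *For every $\alpha>0$ the sets $\phi_t^{-1}(X_\alpha)$ are compact, decrease with $t$, and have intersection $F_\alpha$. Moreover, $F_\alpha$ is a retract of an open neighborhood.*

*Proof.* The sets are closed. They decrease from the compact set $X_\alpha$ because $d_X$ does not decrease along flow lines. By Lemma 3, a flow line stays in $X_\alpha$ exactly when it stops at a critical point in $X_\alpha$. So the intersection is $F_\alpha$, which is therefore compact. It is a finite union of convex sets, hence also of their closures, and Theorem 1 applies. □

## 4 Topological Guarantees

We need two facts about samples: they become dense, and then their critical points stay near $K$ or its medial axis.

**Lemma 5.** *Let $K=\operatorname{supp}(\mu)$ be compact and $\varepsilon>0$. The probability that $n$ independent samples from $\mu$ form an $\varepsilon$-sample of $K$ tends to one as $n\to\infty$.*

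*Proof.* Cover $K$ by finitely many balls $B_i$ of radius $\varepsilon/2$ with centers in $K$. Each has positive measure, and it suffices that each contains a sample. This fails with probability at most $\sum_i(1-\mu(B_i))^n$, which tends to zero. □

**Lemma 6.** *Let $C$ be a compact set disjoint from $K\cup\operatorname{ma}(K)$. If $\varepsilon>0$ is small enough, then no $\varepsilon$-sample of $K$ has a critical point in $C$.*

*Proof.* Otherwise there are $(1/j)$-samples $X^j$ with critical points $y_j\in C$. Passing to a subsequence, let $y_j\to y\in C$, and let $q$ be the unique nearest neighbor of $y$ in $K$. Since $y_j\in\operatorname{conv}N_{X^j}(y_j)$, some $p_j\in N_{X^j}(y_j)$ satisfies $\|y_j-q\|\le\|p_j-q\|$. By (1), $\|y_j-p_j\|\to d_K(y)$. So every accumulation point of $(p_j)$ is a nearest neighbor of $y$ in $K$, and thus $p_j\to q$. It follows that $y=q\in K$, a contradiction. □

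We can now prove the theorem. Its last assertion is [10, Theorem 4], with "sufficiently small $\eta$" made explicit.

**Theorem 7.** *Let $\mu$ be a probability measure on $\mathbb{R}^d$ whose support $K$ is compact and has reach $\rho>0$, and let $0<\alpha<\rho$. There is an $\varepsilon>0$ such that $\pi:F_\alpha\to K$ is a homotopy equivalence for every $\varepsilon$-sample $X$ of $K$. Consequently, for independent samples $x_1,x_2,\dots$ from $\mu$ and every $0<\eta<\rho$,*
$$\lim_{n\to\infty}P\big[\text{the $\alpha$-flow complex of }\{x_1,\dots,x_n\}\text{ is homotopy equivalent to }K_\eta\big]=1.$$

*Proof.* The second assertion follows from the first, Lemma 5, and $K_\eta\simeq K$.

For the first, choose $0<\gamma<\alpha$ with $\beta=\alpha+2\gamma<\rho$. Take $\varepsilon\le\gamma$ from Lemma 6 for the set $C=\{x:\alpha-\gamma\le d_K(x)\le\beta\}$, and let $X$ be an $\varepsilon$-sample. By (1), a critical point with value in $(\alpha,\beta]$ would lie in $C$. Hence $F_\alpha=F_\beta$. Call this set $F$, and note that $F\subseteq X_\alpha\subseteq K_\alpha$.

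By Corollary 4 there is a retraction $R:U\to F$ of an open neighborhood. After shrinking $U$ we may assume that $\|R(y)-y\|<\gamma$ on $U$. The compact sets
$$W_t=\phi_t^{-1}(X_\beta)\subseteq X_\beta\subseteq K_\beta$$
decrease to $F$, so $W_T\subseteq U$ for some $T>0$. Take $\psi$ from Lemma 2 for $T$ and $\gamma$. For $0\le t\le T$ the following holds.

**(a)** *If $x\in K_\alpha$, then $\psi_{-t}(x)\in W_t$.* Indeed, $\phi_t(\psi_{-t}(x))$ is within $\gamma$ of $\psi_t(\psi_{-t}(x))=x$, and $d_X(x)\le\alpha+\gamma$ by (1).

**(b)** *If $x\in F$, then $\psi_{-t}(x)\in W_T$.* Indeed, $\phi_T(\psi_{-t}(x))$ is within $\gamma$ of $\psi_{T-t}(x)$, which is within $\gamma$ of $\phi_{T-t}(x)\in X_\alpha$.

By (a) we can define
$$g=R\circ\psi_{-T}:K_\alpha\to F.$$
We claim that the restriction of $g$ to $K$ is a homotopy inverse of $\pi:F\to K$.

As maps from $F$ to $F$,
$$\mathrm{id}\ \simeq\ g\ \simeq\ g\circ\pi.$$
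The first homotopy is $R\circ\psi_{-t}$, $0\le t\le T$, which is defined by (b). The second applies $g$ to the segment from $x$ to $\pi(x)$, which lies in $K_\alpha$.

As maps from $K$ to $K$,
$$\mathrm{id}\ \simeq\ \pi\circ\psi_{-T}\ \simeq\ \pi\circ g.$$
The first homotopy is $\pi\circ\psi_{-t}$, $0\le t\le T$, which is defined by (a) because $W_t\subseteq K_\beta$ and $\beta<\rho$. The second applies $\pi$ to the segment from $\psi_{-T}(x)$ to $g(x)$. This segment is shorter than $\gamma$ and ends in $K_\alpha$, so it also lies in $K_\beta$. □

## 5 Separating the Critical Points

The rule for choosing $\alpha$ in [10] is based on a second result, [10, Theorem 5]. It follows from the same lemmas.

**Corollary 8.** *Let $\mu$ and $K$ be as in Theorem 7, and let $\varepsilon>0$. Let $C$ be the closure of the set of points of $\operatorname{conv}K$ at distance at least $\varepsilon$ from $K\cup\operatorname{ma}(K)$. The probability that $\{x_1,\dots,x_n\}$ has a critical point in $C$ tends to zero.*

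*Proof.* The set $C$ is compact and disjoint from $K\cup\operatorname{ma}(K)$. Apply Lemmas 5 and 6. □

## 6 Conclusions

We have proved the theorem of Giesen, Kühne and Laue by writing down one map, $R\circ\psi_{-T}$, and four homotopies. The earlier route leads from the flow complex to the $\alpha$-shape, then to the union of balls, and then to the support, with a separate theorem for each step. The present proof uses none of these three theorems, and it never examines how the topology changes at a critical point. Its outside inputs are textbook facts on smallest enclosing balls, ordinary differential equations and neighborhood retracts.

The reach enters only through the uniqueness of nearest points. Degenerate samples, such as the cospherical ones produced by a measure on a sphere, need no separate treatment. Since $\varepsilon$ is found by compactness, we do not obtain the explicit sampling bounds of [1, 4], which the theorem does not require.
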